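# Optimal Bias and Optimal Rates for Measure-Valued Estimators of Quantile Sensitivities

Claude

*Autonomous unpublished manuscript*

## Abstract

Heidergott and Volk-Makarewicz showed that one spacing of an order statistic, multiplied by a measure-valued derivative, is an asymptotically unbiased estimator of a quantile sensitivity. Averaging $k$ batches of size $m$ gives a rate of at best $n^{-1/3}$, where $n=mk$. We determine the best accuracy of any batch average, for all $m$ and $k$. The cost function need only be measurable. We assume that the input distribution is weakly differentiable, that the quantile function is locally Lipschitz, and that the sensitivity is Hölder smooth of order $t>0$ in the quantile level. A weighted sum of all spacings then has root mean squared error at most of order

$$n^{-t/(2t+1)}+\Big(m\min\big\{m,\ \log\big(e+k\,m^{-(t-1/2)_+}\big)\big\}\Big)^{-t/2}.$$

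For an input consisting of a normal and a uniform variable, no procedure does better in the worst case, even with adaptive evaluations and pathwise derivatives. In particular, the least worst-case bias is of order $m^{-t}$. If the sensitivity is analytic in the level, the bias can be made exponentially small and the optimal rate is $\sqrt{\log n/n}$. Batches of size of order $\log^2 n$ are necessary and sufficient for this rate.

## 1 Introduction

Let $X$ have distribution $\mu_\theta$, with $\theta$ in an open interval, and let $Z=h(X)$ for a measurable real-valued cost function $h$. If $F_\theta$ is the cdf. of $Z$, the quantile at level $\alpha\in(0,1)$ is

$$q_\alpha(\theta)=\sup\{z:F_\theta(z)\le\alpha\}.$$

Service guarantees and value at risk are quantities of this kind, and tuning them by simulation requires estimates of $q'_\alpha(\theta)$.

Heidergott and Volk-Makarewicz [10] used measure-valued differentiation (MVD) to build an estimator that needs no continuity of $h$. Their main theorem states that its bias vanishes as the batch size grows. We ask how small the bias of a batch of given size can be, and how accurate an average of such batches can be.

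Section 2 presents the estimator and summarizes the results. Section 3 reviews earlier work. Upper bounds are proved in Section 4 and matching lower bounds in Section 5. Section 6 gives examples.

## 2 Quantile Sensitivity Analysis

Fix $\theta$, and write $F=F_\theta$ and $Q(u)=q_u(\theta)$. Suppose that $\mu_\theta$ has weak derivative $(c,\mu^+,\mu^-)$. This means that

$$\partial_\theta\int g\,d\mu_\theta=c\Big(\int g\,d\mu^+-\int g\,d\mu^-\Big)$$

for all bounded measurable $g$. With $Z^\pm=h(X^\pm)$ and $X^\pm\sim\mu^\pm$, put

$$G(z)=-\partial_\theta F_\theta(z)=c\big(\mathbb P(Z^-\le z)-\mathbb P(Z^+\le z)\big),\qquad \rho(u)=G(Q(u))\,Q'(u).$$

Then $|G|\le c$. We call $\rho$ the *sensitivity curve*, because $\rho(\alpha)=q'_\alpha(\theta)$; see Lemma 4.1.

For i.i.d. copies $Z_1,\dots,Z_m$ of $Z$, the estimator of [10] is

$$m\big(Z_{\lceil\alpha m\rceil:m}-Z_{\lceil\alpha m\rceil-1:m}\big)\,G(Z_{\lceil\alpha m\rceil:m}).\tag{1}$$

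Theorem 4.1 of [10] shows that its mean tends to $q'_\alpha(\theta)$. Theorem 4.2 there asserts a bias of order $1/m$. Theorem 4.3 is a central limit theorem for the average of $k$ batches when $k^{1/2}/m\to0$, which limits the rate to $n^{-1/3}$.

Our estimator uses all spacings, with signed weights. Fix an even $C^\infty$ function $\chi$ with values in $[0,1]$, equal to $1$ on $[-\frac12,\frac12]$ and to $0$ outside $[-\frac34,\frac34]$. Let $\operatorname{sinc}x=(\sin x)/x$. For an integer $1\le N\le m/4$, define

$$K(x)=\frac1{2\pi}\int\chi(y)e^{ixy}\,dy,\qquad H_N(\alpha+v)=N\,K(Nv)\operatorname{sinc}^N(v/4).$$

Let $P$ be the Taylor polynomial of $H_N$ at $\alpha$ of degree $4N$. Define weights $w_0,\dots,w_m$ by

$$P(u)=\sum_{j=0}^m w_j\binom mj u^j(1-u)^{m-j}.\tag{2}$$

Draw $m$ i.i.d. pairs $(Z_i^+,Z_i^-)$, independently of $Z_1,\dots,Z_m$, and set

$$\hat G(z)=\frac cm\sum_{i=1}^m\big(1\{Z_i^-\le z\}-1\{Z_i^+\le z\}\big),\qquad W(z)=w_{\#\{i:\,Z_i\le z\}}.$$

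The estimator is

$$d_{m,N}=\int_{-N}^{N}W(z)\hat G(z)\,dz.\tag{3}$$

Thus the $j$th spacing receives weight $w_j$. If $G$ is known in closed form, it may replace $\hat G$. We write $D_{m,k}$ for the average of $k$ independent copies of $d_{m,N}$, and $n=mk$ throughout.

A *batch procedure of size $m$* is any randomized algorithm that knows the input family, evaluates $h$ at no more than $3m$ adaptively chosen points, and returns a number $T$. The estimator (3) is an example. For a class of cost functions, the best worst-case error of an average of $k$ batches is

$$R(m,k)=\inf_T\sup_h\Big((\mathbb ET-q'_\alpha(\theta))^2+\frac1k\operatorname{Var}T\Big)^{1/2}.$$

The case $k=1$ puts no restriction on how the budget is used. The limit as $k\to\infty$ is the least worst-case bias of a procedure with bounded variance.

Our results hold under the local assumptions of Section 4.1, which include no moment condition. Lower bounds refer to the normal-uniform input of Section 5. The contributions are as follows.

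- If $\rho$ is merely continuous at $\alpha$, then (3) is asymptotically unbiased.
- If $\rho$ is Hölder smooth of order $t$, then, up to constant factors and for all $m$ and $k$, $R(m,k)$ equals
$$r_t(m,k)=n^{-t/(2t+1)}+\big(m\min\{m,\log(e+\lambda)\}\big)^{-t/2},\qquad\lambda=k\,m^{-(t-1/2)_+}.\tag{4}$$
So the least bias is of order $m^{-t}$. For $t\ge\frac12$ the best rate is $n^{-t/(2t+1)}$, and it is attainable exactly when $m$ is at least of order $n^{2/(2t+1)}$. For $t<\frac12$ the best rate is $n^{-t/2}$.
- If $\rho$ is analytic near $\alpha$, the least bias is $e^{-\Theta(m)}$ and the best rate is $\sqrt{\log n/n}$. This rate is attainable exactly when $m$ is at least of order $\log^2n$.
- For $t>\frac12$ we obtain a central limit theorem, which for a nonzero sensitivity gives confidence intervals even from a single batch.

## 3 Discussion of the Literature

For Lipschitz sample paths, Hong [12] obtained a batched infinitesimal perturbation analysis (IPA) estimator with rate at best $n^{-1/3}$. The kernel estimator of Liu and Hong [17] reaches $n^{-2/5}$. Conditional Monte Carlo [7] and the generalized likelihood ratio method [20] can reach $n^{-1/2}$; see also [8]. These two methods need analytic access to the model, in the form of conditional distributions or derivatives of $h$. When even the dependence on $\theta$ is hidden, the recent finite-difference scheme of Cao, Hu and Hu [2] has a rate close to $n^{-1/3}$.

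With evaluations of $h$ alone, (3) matches $n^{-2/5}$ at $t=2$ and is faster for $t>2$. For analytic curves it is within a factor $\sqrt{\log n}$ of the methods that use analytic access, and we show that this factor cannot be removed.

Some of the exponents are classical. For a pooled sample and a smooth density, $Q'$ can be estimated by kernels or local polynomials [3, 6, 14], with the usual nonparametric rate $n^{-t/(2t+1)}$. The rate $\sqrt{\log n/n}$ is known for analytic densities [9]. Derumigny and Schmidt-Hieber [4] give bias-variance lower bounds that correspond to the first term of (4). Volgushev, Chao and Cheng [22] show how batch size limits the averaging of quantile regression estimates. To our knowledge, the full law (4), the two batch-size thresholds, and the lower bounds against adaptive evaluation are new. We also impose smoothness only on $\rho$, which can be far smoother than the density.

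Several ideas are borrowed.

- Approximating by a polynomial and estimating that polynomial without bias goes back to [1, 16]. Jiao and Han [15] discuss the resulting least bias in the binomial model.
- Gradients of expected L-statistics are polynomial-weighted averages of quantile gradients; see Parmas et al. [19] and the related Proposition 1 of [2]. Legendre polynomials are used in [23] to correct the bias of blockwise quantile functions in a different problem.
- The factor $\operatorname{sinc}^N$ comes from Ehrenpreis' cutoff functions [13], and the variance calculation uses Hoeffding's decomposition [11].
- The lower bound adapts the polynomial method of query complexity, which Nayak and Wu [18] applied to medians. We combine it with a Chapman-Robbins argument at complex parameter values.

## 4 Statistical Analysis

### 4.1 Main Analysis

Fix $L\ge1$ and $0<a<\min\{\alpha,1-\alpha\}$, and let $I=[\alpha-a,\alpha+a]$. We assume:

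**(B1)** *$\mu_\theta$ has a weak derivative $(c,\mu^+,\mu^-)$ at $\theta$.*

**(B2)** *$F$ maps an interval $J\subset[-L,L]$ one-to-one onto $I$, and its inverse $Q:I\to J$ is Lipschitz with constant $L$.*

Then $\rho$ is defined almost everywhere on $I$, and $|\rho|\le cL$. We require a version of $\rho$ with one of the following properties.

**(B3$_0$)** *$\rho$ is continuous at $\alpha$.*

**(B3$_t$)** *For a given $t>0$, there is a polynomial $\tilde\rho$ of degree less than $t$, with coefficients bounded by $L$, such that $|\rho(\alpha+v)-\tilde\rho(v)|\le L|v|^t$ for $|v|\le a$.*

**(B3$_{\rm an}$)** *$\rho$ extends holomorphically to the disc $|u-\alpha|\le a$ and is bounded by $L$ there.*

For weakly differentiable inputs, conditions (A1) to (A4) of [10] imply (B2) and (B3$_0$) for suitable $a$ and $L$. We write $R_t$ for $R$ on the class defined by (B2) and (B3$_t$), and $R_{\rm an}$ for $R$ on the class defined by (B2) and (B3$_{\rm an}$). The letters $C$ and $\gamma$ denote positive constants that depend only on $\alpha,a,L,c,t$ and $\chi$, and may change from line to line.

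We begin by identifying the target.

**Lemma 4.1** *Under (B1), (B2) and (B3$_0$), the derivative $q'_\alpha(\theta)$ exists and equals $\rho(\alpha)$.*

**Proof:** Let $q=Q(\alpha)$. The probability of $\{Z=q\}$ vanishes at $\theta$, so it has a minimum there and its derivative is zero. Hence $G$ is continuous at $q$.

Let $\epsilon_j\to0$, and let $\nu_j$ be the difference of the laws of $Z$ at $\theta+\epsilon_j$ and at $\theta$, divided by $\epsilon_j$. By (B1), the $\nu_j$ converge on every Borel set. By Nikodym's theorem [5, Section III.7], such a sequence is uniformly countably additive. Therefore

$$\sup_j|\nu_j|(\{z:0<|z-q|\le s\})\to0\quad\text{as }s\to0.$$

Also $\nu_j(\{q\})\to0$. It follows that

$$F_{\theta+\epsilon}(z)=F(z)-\epsilon G(q)+o(\epsilon)\qquad\text{as }\epsilon\to0,\ z\to q.$$

Apply this at $z=Q(\alpha+\epsilon G(q)\pm s|\epsilon|)$ for arbitrary $s>0$. For small $\epsilon$, these two points enclose $q_\alpha(\theta+\epsilon)$. Since $Q$ is Lipschitz,

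$$q_\alpha(\theta+\epsilon)=Q(\alpha+\epsilon G(q))+o(\epsilon).$$

If $G(q)=0$, the derivative is zero. So is $\rho(\alpha)$, because $|\rho|\le L|G\circ Q|$ almost everywhere. If $G(q)\ne0$, then near $\alpha$ the function $Q'$ agrees almost everywhere with $\rho/(G\circ Q)$, which is continuous at $\alpha$. Thus $Q'(\alpha)=\rho(\alpha)/G(q)$, and the claim follows. □

The next lemma collects the properties of the kernel. The bound on derivatives of all orders will control the variance.

**Lemma 4.2** *We have $\int H_N=1$ and $\int v^jH_N(\alpha+v)\,dv=0$ for all $j\ge1$. For $u\in[0,1]$ and $r\ge0$,*

$$|P(u)-H_N(u)|\le N2^{-N},\qquad |P^{(r)}(u)|\le\frac{C\,2^rN^{r+1}}{(1+N|u-\alpha|)^3}.\tag{5}$$

**Proof:** Write $H_N(\alpha+v)=NK_N(Nv)$. The Fourier transform $\chi_N$ of $K_N$ is the convolution of $\chi$ with the law of a sum of $N$ independent uniform variables on $[-\frac1{4N},\frac1{4N}]$. It equals $1$ on $[-\frac14,\frac14]$, which gives the moments.

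The function $\chi_N$ vanishes outside $[-1,1]$, and its derivatives are bounded by those of $\chi$. Hence $|K_N^{(r)}|\le1$. Three integrations by parts give

$$|K_N^{(r)}(x)|\le C(1+r)^3(1+|x|)^{-3}\le C2^r(1+|x|)^{-3}.$$

For $r\le4N$, put $j=4N+1-r$. Taylor's theorem gives

$$|P^{(r)}(u)-H_N^{(r)}(u)|\le N^{r+1}\frac{N^j}{j!}\le N^{r+1}2^{-j}e^{2N}\le2^rN^{r+1}2^{-N},$$

because $e^2/16<1/2$. Since $2^{-N}\le C(1+N)^{-3}$, both bounds in (5) follow. For $r>4N$ we have $P^{(r)}=0$. □

We can now strengthen Theorem 4.1 of [10].

**Theorem 4.1 (Bias)** *Assume (B1) and (B2), and let $L\le N\le m/4$. Then*

*(i) under (B3$_0$), $\mathbb Ed_{m,N}\to q'_\alpha(\theta)$ as $N\to\infty$;*

*(ii) under (B3$_t$), $|\mathbb Ed_{m,N}-q'_\alpha(\theta)|\le CN^{-t}$;*

*(iii) under (B3$_{\rm an}$), $|\mathbb Ed_{m,N}-q'_\alpha(\theta)|\le Ce^{-\gamma N}$.*

**Proof:** By (2), $\mathbb EW(z)=P(F(z))$. Independence then gives

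$$\mathbb Ed_{m,N}=\int_{-N}^NP(F(z))G(z)\,dz.$$

For $z\notin J$ we have $|F(z)-\alpha|\ge a$. There $|P(F(z))|\le Ce^{-\gamma N}$, by (5) and the factor $\operatorname{sinc}^N$ in $H_N$. On $J$, substitute $z=Q(u)$ and use (5) again. This yields

$$\mathbb Ed_{m,N}=\int_IH_N(u)\rho(u)\,du+O(e^{-\gamma N}).$$

Since $K_N\to K$ pointwise and $|K_N|\le|K|$, part (i) follows by dominated convergence.

For (ii), Lemma 4.2 gives $\int H_N(\alpha+v)\tilde\rho(v)\,dv=\tilde\rho(0)=\rho(\alpha)$. Hence the bias is at most

$$L\int N|K(Nv)||v|^t\,dv+\int_{|v|>a}N|K(Nv)||\tilde\rho(v)|\,dv+Ce^{-\gamma N}.$$

This is $O(N^{-t})$, because $K$ is a Schwartz function.

For (iii), choose $\gamma_0>0$ so small that

$$\sup_{|v|\ge a/2}(2|v|/a)^{\gamma_0}|\operatorname{sinc}(v/4)|<1.$$

Let $\tilde\rho$ be the Taylor polynomial of $\rho(\alpha+\cdot)$ of degree $p=\lfloor\gamma_0N\rfloor$. Cauchy's estimates give

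$$|\rho(\alpha+v)-\tilde\rho(v)|\le L2^{-p}\quad(|v|\le a/2),\qquad|\tilde\rho(v)|\le2L(2|v|/a)^p\quad(|v|\ge a/2).$$

So the integral of $H_N(\rho-\tilde\rho)$ over $|v|\le a/2$ is $O(e^{-\gamma N})$. The same holds for the integrals of $H_N\tilde\rho$ over $|v|>a/2$ and of $H_N\rho$ over $a/2<|v|\le a$. Again $H_N$ integrates $\tilde\rho$ to $\rho(\alpha)$, and (iii) follows. □

The choice $N=\lfloor m/4\rfloor$ gives bias $O(m^{-t})$, or $O(e^{-\gamma m})$ in the analytic case. The next theorem bounds the price in variance.

**Theorem 4.2 (Variance)** *Assume (B1), (B2) and (B3$_t$), let $L\le N\le m/4$, and put $t_0=\min\{t,\frac12\}$. Then*

$$\operatorname{Var}d_{m,N}\le C\,\frac{N^{2-2t_0}}{m}\,e^{25N^2/m}.$$

*Under (B3$_{\rm an}$) the bound holds with $t_0=\frac12$.*

**Proof:** Condition (B3$_{\rm an}$) implies (B3$_1$) with another constant, so we assume (B3$_t$). Generate $Z_i$ by inversion from uniform variables $U_i$, and let

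$$\xi_i(z)=1\{U_i\le F(z)\}-F(z).$$

With $(m)_r=m(m-1)\cdots(m-r+1)$, we have

$$W(z)=\sum_{r=0}^{4N}\frac{P^{(r)}(F(z))}{(m)_r}\sum_{|S|=r}\prod_{i\in S}\xi_i(z),\tag{6}$$

where $S$ runs over subsets of $\{1,\dots,m\}$. To see this, note that both sides are functions of the sum of the indicators. If the indicators are independent Bernoulli($p$) variables, both sides have mean $P(p)$, by (2) and by Taylor's formula respectively. The binomial family is complete, so the two sides agree.

Products over different sets $S$ are orthogonal, even at different values of $z$. We also use $(m)_r\ge(m/e)^r$. Split $d_{m,N}=d'+d''$, where

$$d'=\int_{-N}^NWG\,dz,\qquad d''=\int_{-N}^NW(\hat G-G)\,dz.$$

The two parts are uncorrelated.

*The term $d''$.* By (5) and (6),

$$\mathbb EW(z)^2\le\sum_{r\ge0}\frac{P^{(r)}(F(z))^2\,4^{-r}}{r!\,(m)_r}\le\frac{CN^2e^{eN^2/m}}{(1+N|F(z)-\alpha|)^6}.$$

Also $\operatorname{Var}\hat G(z)\le c^2/m$. Apply Minkowski's inequality, using $Q'\le L$ on $I$ and $|F(z)-\alpha|\ge a$ off $J$. This gives

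$$\mathbb E(d'')^2\le Cm^{-1}e^{eN^2/m}.\tag{7}$$

*The term $d'$.* By (6),

$$\operatorname{Var}d'=\sum_{r\ge1}\frac{\mathbb EA_r^2}{r!\,(m)_r},\qquad A_r=\int_{-N}^NP^{(r)}(F(z))\prod_{i\le r}\xi_i(z)\,G(z)\,dz.\tag{8}$$

By (5), the part of $A_r$ outside $J$ is at most $C2^rN^{r-1}$ in absolute value. The part over $J$ equals

$$\int_IP^{(r)}(u)\Pi_r(u)\rho(u)\,du,\qquad\Pi_r(u)=\prod_{i\le r}(1\{U_i\le u\}-u).$$

Since $|\rho(u)-\rho(\alpha)|\le C|u-\alpha|^{\min\{t,1\}}$, replacing $\rho(u)$ by $\rho(\alpha)$ changes this integral by at most $C2^rN^{r-\min\{t,1\}}$.

The function $\Pi_r$ is bounded by $1$ and has jumps of size at most $1$ at $U_1,\dots,U_r$. Elsewhere $|\Pi_r'|\le r$. Integration by parts therefore gives

$$\Big|\int_IP^{(r)}\Pi_r\Big|\le\sum_\pm|P^{(r-1)}(\alpha\pm a)|+\sum_{i\le r}|P^{(r-1)}(U_i)|+r\int_I|P^{(r-1)}|.$$

By (5), the right-hand side has $L^2$ norm at most $Cr2^rN^{r-1/2}$.

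Altogether $\|A_r\|_2\le C3^rN^{r-t_0}$. Hence

$$\operatorname{Var}d'\le CN^{-2t_0}\sum_{r\ge1}\frac{(9eN^2/m)^r}{r!}\le C\frac{N^{2-2t_0}}m\,e^{25N^2/m}.$$

Adding (7) completes the proof. □

For instance, take $N=\lfloor\sqrt m\rfloor$ with $m$ large. For every $t\ge\frac12$, this single choice gives bias $O(m^{-t/2})$ and variance $O(m^{-1/2})$. The variance of (1) does not tend to zero unless the sensitivity vanishes. Optimizing over $N$ gives the upper half of our main result.

**Theorem 4.3 (Rates)** *For every input family satisfying (B1):*

*(i) $R_t(m,k)\le C\,r_t(m,k)$ for all $m,k\ge1$;*

*(ii) $\lim_{k\to\infty}R_{\rm an}(m,k)\le Ce^{-\gamma m}$;*

*(iii) $R_{\rm an}(m,k)\le C\sqrt{\log n/n}$ whenever $n\ge2$ and $m\ge\log^2n$.*

**Proof:** For (i), put

$$N_1=n^{1/(2t+1)},\qquad N_2=\min\big\{m,\sqrt{m\log(e+\lambda)}\big\},$$

so that $r_t=N_1^{-t}+N_2^{-t}$. Choose $N=\lfloor\min\{N_1,N_2\}/6\rfloor$. If $N<L$, then $r_t$ is bounded below and the estimator $0$ suffices.

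Otherwise let $y=N^2/m$. Theorems 4.1 and 4.2 give

$$\mathbb E(D_{m,k}-q'_\alpha(\theta))^2\le CN^{-2t}\Big(1+\lambda^{-1}y^{1+t-t_0}e^{25y}\Big).$$

If $\lambda<1$, then $t>\frac12$, and $N\le N_1$ gives $y^{t+1/2}\le\lambda<1$. If $\lambda\ge1$, then $36y\le\log(e+\lambda)$, so $y^{1+t-t_0}e^{25y}\le Ce^{36y}\le C\lambda$. In both cases the bracket is bounded, which proves (i).

For (ii), take $N=\lfloor m/4\rfloor$. For (iii), take $N=\lceil\gamma^{-1}\log n\rceil$, with $\gamma$ as in Theorem 4.1(iii). Then $N^2/m$ is bounded, the bias is $O(1/n)$, and the variance is $O(\log n/n)$. In both parts the estimator $0$ covers the bounded range of $m$ or $n$ in which $L\le N\le m/4$ fails. □

### 4.2 Extensions

The limiting variance of $D_{m,k}$ is a known multiple of $q'_\alpha(\theta)^2$, so no separate variance estimate is needed.

**Theorem 4.4 (Central Limit Theorem)** *Assume (B1), (B2) and (B3$_t$) with $t>\frac12$. Let $N\to\infty$, $N^2/m\to0$ and $n/N^{2t+1}\to0$, with no other condition on $k\ge1$. Then*

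$$\sqrt{n/N}\,\big(D_{m,k}-q'_\alpha(\theta)\big)\stackrel d\to\mathcal N\big(0,\ q'_\alpha(\theta)^2\|K\|_2^2\big).$$

*Under (B3$_{\rm an}$), the last condition may be replaced by $N\ge\gamma^{-1}\log n$, with $\gamma$ as in Theorem 4.1(iii).*

**Proof:** The bias is negligible by Theorem 4.1. By (7) and (8), the term $d''$ and the terms with $r\ge2$ contribute $O(1/m+N^3/m^2)=o(N/m)$ to the variance of a batch.

For $r=1$, the integration by parts in the previous proof gives

$$A_1=-\rho(\alpha)P(U_1)1\{U_1\in I\}+O_{L^2}\big(N^{1-\min\{t,1\}}\big).$$

The remainder is $o(\sqrt N)$ because $t>\frac12$. So, up to an error $o(\sqrt{N/n})$ in $L^2$, $D_{m,k}-\mathbb ED_{m,k}$ is the centered average of $n$ independent copies of $-\rho(\alpha)P(U)1\{U\in I\}$.

By Lemma 4.2 and dominated convergence, $N^{-1}\int_IP^2\to\|K\|_2^2$, while $\int_IP=O(1)$. The summands are $O(N)=o(\sqrt{nN})$, so Lindeberg's theorem applies. □

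If $q'_\alpha(\theta)\ne0$ and $z$ is the appropriate normal quantile, then

$$D_{m,k}\pm z\,|D_{m,k}|\,\|K\|_2\sqrt{N/n}$$

is an asymptotically exact confidence interval.

Random batch sizes remove the bias altogether, by the standard device of Rhee and Glynn [21].

**Corollary 4.1** *Assume (B1), (B2) and (B3$_t$), and let $\kappa=\min\{t/2,\,t/(2t+1)\}$. There is an unbiased estimator of $q'_\alpha(\theta)$ with a finite expected number of evaluations and with finite moments of every order $\nu<1/(1-\kappa)$.*

**Proof:** For $l\ge1$, let $d^{(l)}$ be the estimator of Theorem 4.3(i) with $m=2^l$ and $k=1$, and let $d^{(0)}=0$. Its root mean squared error is $O(2^{-\kappa l})$. Draw $l$ with probability $p_l\propto2^{-l}l^{-2}$ and return $(d^{(l)}-d^{(l-1)})/p_l$.

The expected cost is finite. For $1\le\nu<1/(1-\kappa)$, the $\nu$th absolute moment is at most $C\sum_l(2^ll^2)^{\nu-1}2^{-\kappa\nu l}<\infty$. The mean telescopes to $q'_\alpha(\theta)$. □

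## 5 Lower Bounds

In this section $X=(Y,V)$, where $Y\sim\mathcal N(\theta,1)$ and $V$ is independent and uniform on $[0,1)$. We work at $\theta=0$. This family satisfies (B1). Replacing $m$ by $3m$ affects only constants, so we allow a batch $m$ evaluations.

### 5.1 A Family of Models

Let $\Phi$ and $\phi$ be the standard normal cdf. and density. Put

$$\eta=\tfrac14\min\{\alpha-a,1-\alpha-a\},\qquad\beta=1-2\eta,\qquad x_0=(\alpha-\eta)/\beta,$$

and define $z_0$ by $\Phi(-z_0)=\eta/2$. For $0<\Delta\le\eta/20$, let

$$b(x)=\operatorname{sinc}^2\big((x-x_0)/\Delta\big),\qquad\delta=\int_0^1b\le\pi\Delta\le\eta/6.$$

Divide the range of $V$ into $M$ equal cells and give each cell one of five labels. The label determines $h$ on the cell. For $|\tau|\le\eta/2$ and $0\le\varepsilon\le1$, the labels have the following proportions.

| Label | Cost on the cell | Proportion |
|---|---|---|
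| 1 | $h=-z_0$ | $\eta+\tau-\beta\varepsilon\delta/2$ |
| 2 | $h=z_0$ | $\eta-\tau-\beta\varepsilon\delta/2$ |
| 3 | $h=Y$ | $\beta/2$ |
| 4 | $\Phi(h)$ has density $(1-b)/(1-\delta)$ on $[0,1]$ | $\beta(1-\delta)/2$ |
| 5 | $\Phi(h)$ has density $b/\delta$ on $[0,1]$ | $\beta\delta(\frac12+\varepsilon)$ |

For labels 4 and 5, $h$ is obtained by inversion from the position of $V$ in its cell. The rounding of proportions is treated below.

For $|z|<z_0$ and $x=\Phi(z)$, we have $G(z)=\beta\phi(z)/2$ and

$$F(z)=\eta+\tau+\beta\Big(x+\varepsilon\int_0^xb-\frac{\varepsilon\delta}2\Big).\tag{9}$$

Let $x(u)$ be the value of $x$ at which (9) equals $u$. Then

$$\rho(u)=\frac\beta2\,x'(u)=\frac1{2\,(1+\varepsilon b(x(u)))}.\tag{10}$$

Write $\vartheta(\tau,\varepsilon)$ for $\rho(\alpha)$ in this model.

We check the assumptions, with a constant $L_0$ that does not depend on $\Delta$, $\tau$ or $\varepsilon$.

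- **Condition (B2).** The right-hand side of (9) differs from $\eta+\beta x$ by at most $\eta$. Hence $x(u)\in[2\eta,1-2\eta]$ for $u\in I$. The density of $Z$ is at least $\beta\phi$ there, which gives (B2).
- **Condition (B3$_t$), when $\varepsilon\le\Delta^t$.** Since $\|b^{(j)}\|_\infty\le C_j\Delta^{-j}$, the function $\varepsilon b$ is bounded in the Hölder norm of order $t$. The derivative of (9) in $x$ is $\beta(1+\varepsilon b)\ge3/4$. By the inverse function theorem, $x'$ is bounded in the same Hölder norm on $I$, and so is $\rho$.
- **Condition (B3$_{\rm an}$), when $\varepsilon\le e^{-3/\Delta}$.** On the complex disc $|x-x_0|\le1$ we have $\varepsilon|b|\le\varepsilon e^{2/\Delta}\le1/8$. For complex $|u-\alpha|\le1/2$, the map
$$x\mapsto x_0+\frac{u-\alpha-\tau}\beta-\varepsilon\Big(\int_0^xb-\frac\delta2\Big)$$
is a contraction of that disc into itself. Its fixed point $x(u)$ is holomorphic, and (10) is bounded by $1$.

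Call $(\Delta,\varepsilon)$ *admissible* if it satisfies the inequality above for the class under study. Multiplying $h$ by a constant multiplies $J$, $Q$ and $\rho$ by that constant. We may therefore assume $L\ge2L_0$.

With $M$ cells, the proportions must be rounded to multiples of $1/M$. For fixed $\Delta$, rounding perturbs only the coefficients in (9) and (10), by amounts that vanish as $M\to\infty$. Hence, for large $M$, the rounded model belongs to the class, and its sensitivity tends to $\vartheta(\tau,\varepsilon)$. We give label 3 to the same number of cells in every model.

Let $\mathbb E_{\tau,\varepsilon}$ denote expectation for $m$ i.i.d. labels drawn with the proportions in the table.

**Lemma 5.1** *Suppose that a procedure has worst-case error at most $R$ for averages of $k$ batches, and let $(\Delta,\varepsilon)$ be admissible. Then there is a function $\psi$ on $\{1,\dots,5\}^m$ such that, for $|\tau|\le\eta/2$ and $\varepsilon'\in\{0,\varepsilon\}$,*

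$$|\mathbb E_{\tau,\varepsilon'}\psi-\vartheta(\tau,\varepsilon')|\le R,\qquad\mathbb E_{\tau,\varepsilon'}\big(\psi-\vartheta(\tau,\varepsilon')\big)^2\le kR^2.\tag{11}$$

**Proof:** For each $h$ in the class, the output $T$ has absolute bias at most $R$ and mean squared error at most $kR^2$. Let every evaluation reveal the label of its cell, and hence all of $h$ on that cell. By adding unused evaluations, we may assume that exactly $m$ distinct cells are inspected.

Arrange the labels uniformly at random, with the prescribed counts. Whatever the procedure does, the labels it sees form a sample without replacement, independent of its internal randomness. Let $\psi_M$ be the conditional mean of $T$ given this sequence of labels. This function does not depend on the counts. By Jensen's inequality, it satisfies the analogue of (11) for sampling without replacement.

At $(\tau,\varepsilon')=(0,0)$, the probability of each of the $5^m$ sequences has a positive limit as $M\to\infty$. The second inequality therefore shows that $\psi_M$ stays bounded. Let $\psi$ be a subsequential limit. Sampling without replacement converges to i.i.d. sampling, which gives (11). □

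### 5.2 The Bounds

A procedure with small error must detect a bump of width $\Delta$, and must also tell whether the quantile lies inside it. The next lemma quantifies both requirements.

**Lemma 5.2** *In Lemma 5.1, suppose also that $R\le\varepsilon/32$, and put $\Lambda=\min\{k,n\Delta R^2\}$. Then*

*(i) if $10m\Delta\varepsilon^2\le1$, then $n\Delta R^2\ge\gamma$;*

*(ii) $1/\Delta\le C\min\big\{m,\sqrt{m\log(e+\Lambda)}\big\}$.*

**Proof:** The function

$$g(\tau)=\mathbb E_{\tau,0}\psi-\mathbb E_{\tau,\varepsilon}\psi$$

is a polynomial in $\tau$ of degree at most $m$. We bound it first on the real line and then in the complex plane.

*Real values.* We have $\vartheta(\tau,0)=\frac12$. By (10) and (11), for $|\tau|\le\eta/2$ the value $g(\tau)$ is within $\varepsilon/16$ of

$$\frac{\varepsilon b(x(\alpha))}{2(1+\varepsilon b(x(\alpha)))}.$$

In particular, $|g|\le\varepsilon$ on this interval.

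At $\tau_1=\beta\varepsilon(\delta/2-\int_0^{x_0}b)$ we have $x(\alpha)=x_0$, and $|\tau_1|\le2\varepsilon\Delta$. At $\tau_2=\tau_1-8\Delta$ we have $x(\alpha)\ge x_0+4\Delta$, because the slope of (9) is at most $2$. There $b(x(\alpha))\le1/16$. Hence

$$g(\tau_1)\ge\frac{3\varepsilon}{16},\qquad g(\tau_2)\le\frac{3\varepsilon}{32},\qquad|\tau_1|,|\tau_2|\le10\Delta.\tag{12}$$

*Complex values.* For complex $\tau$, the table defines a complex measure of total mass one. Its $m$-fold product has a density with respect to the law at $(0,\varepsilon')$. Labels 1 and 2 have probability at least $\eta/2$ under that law, so the squared $L^2$ norm of the density is at most $(1+4|\tau|^2/\eta)^m$.

Apply the Cauchy-Schwarz inequality to $\psi-\vartheta(0,\varepsilon')$, for both values of $\varepsilon'$. By (11),

$$|g(\tau)|\le\frac\varepsilon2+2\sqrt k\,R\,e^{2m|\tau|^2/\eta}.\tag{13}$$

For a second bound, take the law at $(0,0)$ as reference. The density for one label is $1+\tau s_1+\varepsilon's_2$, where

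$$s_1=\Big(\frac1\eta,-\frac1\eta,0,0,0\Big),\qquad s_2=\Big(-\frac{\beta\delta}{2\eta},-\frac{\beta\delta}{2\eta},0,0,2\Big).$$

These functions have mean zero and are orthogonal. Their norms satisfy $\|s_1\|^2=2/\eta$ and $\|s_2\|^2\le3\delta\le10\Delta$. So the difference of the product densities at $(\tau,\varepsilon)$ and $(\tau,0)$ has squared $L^2$ norm

$$\Big(1+\frac{2|\tau|^2}\eta+\varepsilon^2\|s_2\|^2\Big)^m-\Big(1+\frac{2|\tau|^2}\eta\Big)^m\le e^{2m|\tau|^2/\eta}\big(e^{10m\Delta\varepsilon^2}-1\big).$$

This difference has mean zero. If $10m\Delta\varepsilon^2\le1$, the Cauchy-Schwarz inequality applied to $\psi-\frac12$ gives

$$|g(\tau)|\le\varepsilon\sqrt{20\,n\Delta R^2}\;e^{m|\tau|^2/\eta}.\tag{14}$$

*Conclusion.* Under the hypothesis of (i), $m\tau_1^2\le4m\varepsilon^2\Delta^2\le\eta$. Comparing (12) with (14) at $\tau_1$ proves (i).

For (ii), note that (13) always gives $|g(\tau)|\le\varepsilon\sqrt k\,e^{2m|\tau|^2/\eta}$. If $10m\Delta\varepsilon^2\le1$, we also have (14). If $10m\Delta\varepsilon^2>1$, we may insert $kR^2\le10\varepsilon^2n\Delta R^2$ into (13). In every case

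$$|g(\tau)|\le7\varepsilon\sqrt{1+\Lambda}\;e^{2m|\tau|^2/\eta}.$$

Apply Lemma A.1 in the Appendix to $g/\varepsilon$, with $\ell=3\log(e+\Lambda)$. It gives

$$|g'(\tau)|\le C\varepsilon\min\big\{m,\sqrt{m\log(e+\Lambda)}\big\}\qquad\text{for real }|\tau|\le\frac\eta{4\sqrt m}.$$

If $10\Delta\le\eta/(4\sqrt m)$, then (ii) follows from (12) and the mean value theorem. Otherwise $1/\Delta\le40\sqrt m/\eta$, and (ii) is immediate. □

We now show that Theorem 4.3 is sharp.

**Theorem 5.1 (Optimality)** *For the input $X=(Y,V)$ and all $m,k\ge1$:*

*(i) $R_t(m,k)\ge\gamma\,r_t(m,k)$;*

*(ii) $R_{\rm an}(m,k)\ge\gamma e^{-Cm}$ and $R_{\rm an}(m,k)\ge\gamma\sqrt{\log n/n}$;*

*(iii) for each $C_1$ there is $\gamma_1>0$ such that $R_{\rm an}(m,k)\le C_1\sqrt{\log n/n}$ implies $m\ge\gamma_1\log^2n$.*

**Proof:** Let $R$ be the worst-case error of an arbitrary procedure, and recall $N_1$ and $N_2$ from the proof of Theorem 4.3.

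For (i), first take $\Delta=\eta/(20N_1)$ and $\varepsilon=\Delta^t$. Then $10m\Delta\varepsilon^2\le1$. Either $R>\varepsilon/32$, or Lemma 5.2(i) gives $R^2\ge\gamma/(n\Delta)$. In both cases $R\ge\gamma N_1^{-t}$.

Next take $\Delta=\gamma_0/N_2$ and $\varepsilon=\Delta^t$, with $\gamma_0\le\eta/20$. Since $N_2\ge\sqrt m$, the inequality $R\le\varepsilon/32$ would give

$$\Lambda\le\min\{k,\ km\Delta^{2t+1}\}\le\min\{k,\ km^{1/2-t}\}=\lambda.$$

Lemma 5.2(ii) would then give $N_2/\gamma_0\le CN_2$, which is false for small $\gamma_0$. Thus $R\ge\gamma N_2^{-t}$, and (i) is proved.

For (ii), take $\Delta=\gamma_0/m$ and $\varepsilon=e^{-3/\Delta}$. For small $\gamma_0$, Lemma 5.2(ii) forces $R>\varepsilon/32$. This is the first bound, and it implies the second when $n$ is bounded.

For large $n$, take $\Delta=12/\log n$, so that $e^{-3/\Delta}=n^{-1/4}$. Then $\varepsilon=(10n\Delta)^{-1/2}$ is admissible. Either $R>\varepsilon/32$, or Lemma 5.2(i) applies. In both cases $R^2\ge\gamma\log n/n$.

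For (iii), it suffices to consider large $n$. Keep this $\Delta$ and take $\varepsilon=n^{-1/4}$. If $R\le2C_1\sqrt{\log n/n}$, then $R\le\varepsilon/32$ and $\Lambda\le48C_1^2$. Lemma 5.2(ii) gives $\log n\le C\sqrt{m\log(e+48C_1^2)}$, as required. □

The remaining claims of Section 2 follow from (4). Letting $k\to\infty$ gives the least bias $m^{-t}$. Taking $k=1$ gives the best unrestricted rate, $n^{-\min\{t/2,\,t/(2t+1)\}}$.

For $t\ge\frac12$, put $y=n^{2/(2t+1)}/m$, so that $\lambda=y^{t+1/2}$. Then

$$\frac1y\le\frac{N_2^2}{N_1^2}\le\frac{\log(e+y^{t+1/2})}{y}.$$

So the rate $n^{-t/(2t+1)}$ is attainable if and only if $y$ stays bounded.

**Remark 5.1** *In these models the sample paths $\theta\mapsto h(\theta+Y,V)$ are Lipschitz, and the proof reveals $h$ on each inspected cell. For given $M$, all models also have the same $G$. Theorem 5.1 therefore remains true for procedures that receive IPA derivatives or know $F'_\theta$ in closed form. In particular, the exponent $2/5$ of [17] cannot be improved on the class with $t=2$.*

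## 6 Applications

In each example, (B2) and (B3$_{\rm an}$) hold for suitable $a$ and $L$. The bias of (3) is then exponentially small in $N$, and batches of size $\log^2n$ give the rate $\sqrt{\log n/n}$. The estimator does not use the formulas with which we check the assumptions.

*Queues.* In the tandem queue of [10], the sojourn time is Erlang with shape $2$ and rate $\theta$, the difference between the service and arrival rates. Hence $\rho(u)=-Q(u)/\theta$, which is analytic on $(0,1)$.

*Credit losses.* Let $Z=\sum_j1\{X_j>0\}Y_j$ be a finite sum of independent terms. Here $X_j\sim\mathcal N(\theta+a_j,1)$, and the $Y_j$ are nondegenerate normal variables independent of the $X_j$. The pathwise derivative is zero almost surely, so IPA does not apply. On each side of $0$, both $F$ and $G$ are restrictions of entire functions, and $F'>0$. So $\rho$ is analytic at every level with $q_\alpha\ne0$.

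*Rough densities.* Let $Z=\theta+\xi$, where $\xi$ has an absolutely continuous density with integrable derivative, positive at its $\alpha$-quantile. Then $\rho\equiv1$ near $\alpha$, however irregular that derivative is. The usual error bounds for estimators that divide by a density estimate depend on the smoothness of the density. Theorems 4.1 and 4.2 do not.

## Conclusion

For weakly differentiable inputs and measurable costs, we have bounded the bias and error of a weighted spacing estimator in terms of the local smoothness of the sensitivity curve. For a normal-uniform input, the resulting rate (4) is optimal in the worst case for every split of the budget. In the analytic case, so are the rate $\sqrt{\log n/n}$ and the batch size $\log^2n$. We count only evaluations of $h$, and the optimal $N$ depends on the smoothness class. Data-driven choice of $N$ and dependent output are not treated here.

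## References

[1] Cai, T. T., Low, M. G., 2011. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 39, 1012-1041.

[2] Cao, H., Hu, J.-Q., Hu, J., 2026. Estimation, sensitivity analysis, and optimization of distortion risk measures via simulation. arXiv:2610.13751.

[3] Cheng, C., 1995. Uniform consistency of generalized kernel estimators of quantile density. *Annals of Statistics*, 23, 2285-2291.

[4] Derumigny, A., Schmidt-Hieber, J., 2020. On lower bounds for the bias-variance trade-off. arXiv:2006.00278.

[5] Dunford, N., Schwartz, J. T., 1958. *Linear Operators, Part I.* Interscience, New York.

[6] Falk, M., 1986. On the estimation of the quantile density function. *Statistics & Probability Letters*, 4, 69-73.

[7] Fu, M. C., Hong, L. J., Hu, J.-Q., 2009. Conditional Monte Carlo estimation of quantile sensitivities. *Management Science*, 55, 2019-2027.

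[8] Glynn, P. W., Fan, L., Fu, M. C., Hu, J.-Q., Peng, Y., 2020. Central limit theorems for estimated functions at estimated points. *Operations Research*, 68, 1557-1563.

[9] Golubev, G. K., Levit, B. Y., 1996. Asymptotically efficient estimation for analytic distributions. *Mathematical Methods of Statistics*, 5, 357-368.

[10] Heidergott, B., Volk-Makarewicz, W., 2013. A measure-valued differentiation approach to sensitivity analysis of quantiles. Tinbergen Institute Discussion Paper TI 2013-082/III. Journal version: *Mathematics of Operations Research*, doi:10.1287/moor.2015.0728. Our citations refer to the discussion paper.

[11] Hoeffding, W., 1948. A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics*, 19, 293-325.

[12] Hong, L. J., 2009. Estimating quantile sensitivities. *Operations Research*, 57, 118-130.

[13] Hörmander, L., 1983. *The Analysis of Linear Partial Differential Operators I.* Springer, Berlin.

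[14] Jacobsen, N., Neumeyer, N., 2026. Local polynomial estimation of quantile density functions. arXiv:2607.16016.

[15] Jiao, J., Han, Y., 2017. Bias correction with jackknife, bootstrap, and Taylor series. arXiv:1709.06183.

[16] Lepski, O., Nemirovski, A., Spokoiny, V., 1999. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113, 221-253.

[17] Liu, G., Hong, L. J., 2009. Kernel estimation of quantile sensitivities. *Naval Research Logistics*, 56, 511-525.

[18] Nayak, A., Wu, F., 1999. The quantum query complexity of approximating the median and related statistics. *Proceedings of the 31st ACM Symposium on Theory of Computing*, 384-393.

[19] Parmas, P., et al., 2026. OrderGrad: Optimizing beyond the mean with order-statistic policy gradient estimation. arXiv:2606.06096.

[20] Peng, Y., Fu, M. C., Hu, J.-Q., Heidergott, B., 2018. A new unbiased stochastic derivative estimator for discontinuous sample performances with structural parameters. *Operations Research*, 66, 487-499.

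[21] Rhee, C.-H., Glynn, P. W., 2015. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 63, 1026-1043.

[22] Volgushev, S., Chao, S.-K., Cheng, G., 2019. Distributed inference for quantile regression processes. *Annals of Statistics*, 47, 1634-1662.

[23] Minimax rates for Wasserstein barycenters and quantile covariance kernels: three sampling regimes, 2026. arXiv:2612.35086.

## Appendix

### A.1 A Polynomial Inequality

**Lemma A.1** *Let $0<\eta\le1/8$ and $\ell\ge1$. Let $g$ be a real polynomial of degree at most $m$, with $|g|\le1$ on $[-\eta/2,\eta/2]$ and*

$$|g(\tau)|\le\exp(\ell+2m|\tau|^2/\eta)\qquad\text{for all }\tau\in\mathbb C.$$

*Then $|g'(\tau)|\le28\,\eta^{-1}\min\{m,\sqrt{m\ell}\}$ for real $|\tau|\le\eta/(4\sqrt m)$.*

**Proof:** Bernstein's inequality states that a polynomial of degree $j$ bounded by $1$ on $[-r,r]$ has derivative at most $j/\sqrt{r^2-\tau^2}$ in absolute value. On $[-r/2,r/2]$ this is at most $2j/r$. Taking $r=\eta/2$ gives $|g'|\le4m/\eta$, which settles the case $\ell\ge m$.

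For $\ell<m$, take $r=(\eta/2)\sqrt{\ell/m}$. On the disc $|\tau|\le4r$ we have $|g|\le e^{2\ell}$. Let $g_j$ be the Taylor polynomial of $g$ at $0$ of degree $j=\lceil2\ell\rceil$. By Cauchy's estimates,

$$|g-g_j|\le e^{2\ell}\sum_{i>j}4^{-i}\le1\qquad\text{on the disc }|\tau|\le r.$$

Hence $|g_j|\le2$ on $[-r,r]$. On $[-r/2,r/2]$, Bernstein's inequality gives $|g_j'|\le4j/r$, and Cauchy's estimate gives $|(g-g_j)'|\le2/r$. The sum is at most $14\ell/r=28\sqrt{m\ell}/\eta$. Finally, $r/2\ge\eta/(4\sqrt m)$. □

### A.2 The Bias of the Single-Spacing Estimator

The bias $O(1/m)$ asserted in Theorem 4.2 of [10] needs more smoothness than is assumed there. Let

$$Q(u)=\int_0^u\big(1+|v-\alpha|^{3/2}\big)\,dv,\qquad F=Q^{-1}.$$

Let $G$ be smooth, compactly supported in $(0,Q(1))$, and equal to $1$ near $Q(\alpha)$. For small $|\theta|$, the function $F_\theta=F-\theta G$ is a cdf. Conditions (A1) to (A4) of [10] hold at $\theta=0$, and $q'_\alpha(0)=1$.

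Put $j=\lceil\alpha m\rceil-1$, and let $B$ have the Beta$(j+1,m-j+1)$ distribution. Up to an exponentially small error, the mean of (1) is

$$m\int_0^1\binom mju^j(1-u)^{m-j}Q'(u)\,du=\frac m{m+1}\Big(1+\mathbb E|B-\alpha|^{3/2}\Big).$$

The bias of (1) is therefore of exact order $m^{-3/4}$. For the same model, Theorem 4.1(ii) with $N=\lfloor m/4\rfloor$ gives bias $O(m^{-3/2})$.
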